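# On the Size of Lifted Polyhedral Approximations of the Copositive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform polyhedral approximations of the cone of $n\times n$ copositive matrices when $n\ge4$ is fixed and auxiliary variables are allowed. Yıldırım showed that two polyhedral hierarchies enclose the optimal value of every standard quadratic optimization problem within a relative gap of $1/(r+1)$. At level $r$, the smaller of the two has order $r^{n-1}$ inequalities. We construct inner and outer hierarchies that satisfy the same gap bound with at most $r^{\theta_n+o(1)}$ inequalities, where $\theta_n=\max\{n/4,(n-4)/2\}$. This also improves on the exponent $(n-1)/2$ given by second-order estimates for grids and triangulations. For $n\ge8$, we prove that no polyhedral approximation achieves a smaller exponent. For $4\le n\le7$, our exponent is within $1/2$ of the optimum. Under primal and dual strict feasibility, we also obtain an explicit $O(1/r)$ bound on the gap for general copositive programs.

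**Key words:** Copositive cone, standard quadratic optimization, extended formulation, nonnegative rank.

**AMS Subject Classifications:** 90C25, 90C05, 90C20, 52A27.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with the trace inner product. Write $e$ for the all-ones vector, $E=ee^T$, and $\Delta_n=\{z\in\mathbb R^n_+:e^Tz=1\}$. This paper concerns linear programming approximations of the copositive cone
$$\mathcal C:=\{S\in\mathcal S: z^TSz\ge0\text{ for all }z\in\Delta_n\}.$$
Its dual $\mathcal C^*$ is the completely positive cone, and the associated conic problems are
$$\text{(CoP)}\qquad \min\{\langle C,X\rangle:\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\in\mathcal C^*\},$$
$$\text{(CoD)}\qquad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\in\mathcal C\Big\}.$$
They model a large class of mixed-binary quadratic programs [5]. A basic example is the standard quadratic optimization problem
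$$\mu^*:=\min_{z\in\Delta_n}z^TQz=\max\{y:Q-yE\in\mathcal C\}.\tag{1}$$

Replacing $\mathcal C$ by a smaller or a larger polyhedral cone gives a lower or an upper bound that is computable by linear programming. The approximation is *uniform* if the cone does not depend on the instance. De Klerk and Pasechnik [9] introduced uniform inner approximations with $\binom{n+r+1}{r+2}$ inequalities at level $r$, and Bomze and de Klerk [2] analyzed them for (1). Yıldırım [20] paired them with outer approximations built from rational grids. His Theorem 4.1 states that the resulting bounds for (1) satisfy
$$\mu_u^r-\mu_l^r\le\frac1{r+1}\Big(\max_iQ_{ii}-\mu^*\Big).\tag{2}$$

Stable set instances attain (2), so an improvement requires different cones. The natural comparison is then the number of inequalities needed for a relative gap $\epsilon$. For fixed $n$, the inner cones in (2) use order $\epsilon^{-(n-1)}$ inequalities. Second-order error estimates reduce the exponent to $(n-1)/2$; see [7, 8] for grids and Section 4.1 for the triangulations of Bundfuss and Dür [4].

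Auxiliary variables can reduce the number of inequalities further. For the second-order cone, Ben-Tal and Nemirovski [1] obtain a size that is logarithmic in $1/\epsilon$. The lower bounds for the semidefinite cone in [3, 10, 18] concern growth with the dimension. To our knowledge, the optimal dependence on $\epsilon$ for the copositive cone of a fixed order $n\ge4$ has not been determined before.

In this paper, we fix $n\ge4$ and set
$$\theta_n:=\max\Big\{\frac n4,\frac{n-4}2\Big\},\qquad \theta_n':=\max\Big\{\frac{n-2}4,\frac{n-4}2\Big\}.$$
We construct nested inner and outer approximations that satisfy (2) and are described, with auxiliary variables, by at most $r^{\theta_n+o(1)}$ inequalities. We then show that any polyhedral cone with this accuracy needs at least $r^{\theta'_n-o(1)}$ inequalities. Hence the optimal exponent is exactly $(n-4)/2$ for every $n\ge8$. Our constants depend on $n$, so we claim no improvement when $r$ is fixed and $n$ grows.

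The proofs use several earlier ideas. We pass between linear programs and nonnegative factorizations following Yannakakis [19], and we study a shifted square of a bilinear form, as Fawzi [10] does. Shitov [17] and Kwan, Sauermann, and Zhao [14] share variables among separated patches of a convex surface and pay for the resulting excess with the slack between distant patches. We apply this idea recursively to a family of paraboloids. Related rescalings of point–line configurations appear in [6, 15]. The lower bound adapts the high–low method of incidence geometry [12, 6].

Section 2 constructs the cones. Sections 3 and 4 give the gap bounds for general copositive programs and for (1). Section 5 proves the lower bound, and Section 6 lists open questions.

Throughout, $c,c',c_1,\dots$ and the constants in $O(\cdot)$ are positive and depend only on $n$. The values of $c$ and $c'$ may change between occurrences.

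## 2 Lifted Polyhedral Approximations of the Copositive Cone

In this section, we factorize a model kernel recursively and then reduce the copositive cone to that kernel.

A polyhedral cone has *size* at most $N$ if it can be written as
$$\{S\in\mathcal S:\ \mathcal F(S,w)\ge0,\ \mathcal G(S,w)=0\text{ for some }w\},\tag{3}$$
where $\mathcal F,\mathcal G$ are linear and $\mathcal F$ takes values in $\mathbb R^N$. Using the slacks as auxiliary variables shows that $N+\dim\mathcal S$ variables and at most as many equations suffice. Size is subadditive under sums and intersections, and it does not increase under linear images or preimages.

For a function $F\ge0$ on a product set, $\operatorname{rk}_+F$ is the least $N$ such that $F(p,q)=\sum_{i=1}^Nu_i(p)v_i(q)$ with all $u_i,v_i\ge0$. It is subadditive. It does not increase if we substitute for $p$ and $q$ separately, multiply by nonnegative functions of $p$ or of $q$, or extend $F$ by zero to a larger product set. The identity $2(1+\alpha\beta)=(1+\alpha)(1+\beta)+(1-\alpha)(1-\beta)$ gives, after scaling,
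$$|\alpha|\le A,\ |\beta|\le B\quad\Longrightarrow\quad\operatorname{rk}_+\big(AB+\alpha(p)\beta(q)\big)\le2.\tag{4}$$

### 2.1 A Recursive Factorization

Let $d=n-2$, $H=d+2$, and $\Omega=[0,1]^d\times[-H,H]$. For $p=(x,y)$ and $q=(a,b)$ in $\mathbb R^d\times\mathbb R$, define
$$s(p,q):=y+b+x^Ta,\qquad \rho(\epsilon):=\operatorname{rk}_+(s^2+\epsilon)\ \text{ on }\Omega\times\Omega.$$
Here $y$ and $b$ are unrelated to (CoD). On $\Omega\times\Omega$, we have $|s|\le G:=3d+4$.

We need a classical type of lattice point estimate, in a form that is uniform in the center of the sphere.

**Lemma 2.1** *Let $1\le g\le6$, $R\ge1$, and $\vartheta\in\mathbb R^g$. The number of $z\in\mathbb Z^g\cap[-R,R]^g$ for which $\|z\|^2+\vartheta^Tz$ lies in a given interval of length one is at most $c_0R^4\log(2R)$, where $c_0$ is an absolute constant.*

*Proof.* The claim is trivial for $g\le4$. For $g=5,6$, fix all but four coordinates. It then suffices to prove the bound $O(R^2\log 2R)$ in four variables.

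Write the function as $\phi_1(z_1,z_2)+\phi_2(z_3,z_4)$. Let $\nu_i(t)$ count the integer points of $[-R,R]^2$ with $\lfloor\phi_i\rfloor=t$. The sum $\lfloor\phi_1\rfloor+\lfloor\phi_2\rfloor$ has at most three admissible values. By Cauchy–Schwarz, the count is at most $3\|\nu_1\|_2\|\nu_2\|_2$.

Now $\|\nu_i\|_2^2$ is at most the number of pairs $z,z+h$ of integer points in $[-R,R]^2$ with $|\phi_i(z+h)-\phi_i(z)|<1$. The choice $h=0$ contributes $O(R^2)$. For fixed $h\ne0$, the difference is $2h^Tz$ plus a constant, so the integer $h^Tz$ is determined. This leaves at most $1+2R\gcd(h)/\|h\|_\infty$ points $z$. Finally,
$$\sum_{0<\|h\|_\infty\le2R}\frac{\gcd(h)}{\|h\|_\infty}\le\sum_{1\le j\le2R}\ \sum_{0<\|h'\|_\infty\le2R/j}\frac1{\|h'\|_\infty}\le\sum_{1\le j\le2R}\frac{16R}{j}.$$
Hence $\|\nu_i\|_2^2=O(R^2\log2R)$. $\square$

The next lemma is the main step. The idea is that the region where $s$ is small splits into about $k^{2d+2}$ boxes, on each of which $k^2s$ is a copy of $s$. We use a single factorization for many boxes lying along a $g$-dimensional paraboloid. This creates unwanted terms when $p$ and $q$ come from different boxes. For $g\le6$, Lemma 2.1 shows that their sum is smaller than $s^2$, so it can be corrected by adding nonnegative terms.

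**Lemma 2.2** *We have $\rho(1)<\infty$. For every integer $k\ge2$ and every $0<\epsilon\le k^{-4}$,*
$$\rho(\epsilon)\le c(\log k)^6k^{4\theta_n}\rho(k^4\epsilon)+k^{c}.\tag{5}$$

*Proof.* Put $g=\min\{d,6\}$, so that $4\theta_n=2d+2-g$. Let $M=\lceil c_1\log k\rceil$ and $\Lambda=M\mathbb Z^g\times\{0\}^{d-g}$. Take $c_1$ large enough that
$$\sqrt d\,\lambda+G<\lambda^2/4\qquad\text{for all }\lambda\ge M.\tag{6}$$
For $p,q\in\Omega$, write $kx=i+\xi$ and $ka=j+\alpha$, where $i,j\in\{0,\dots,k\}^d$ and $\xi,\alpha\in[0,1)^d$.

A *label* is a triple $\tau=(w,t,\Gamma)$ with $w\in\{-k,\dots,k\}^d$, $t\in\mathbb Z$, and $\Gamma$ a coset of $\Lambda$ in $\mathbb Z^d$. Define
$$y_\tau=k^2y+(i+\xi)^T(i+w)-\tfrac12\|i\|^2-t,\qquad p_\tau=(\xi,y_\tau),$$
$$b_\tau=k^2b+(j-w)^T\alpha+\tfrac12\|j-w\|^2+t,\qquad q_\tau=(\alpha,b_\tau),$$
$$P_\tau=\{p\in\Omega:i\in\Gamma,\ 0\le y_\tau<1\},\qquad Q_\tau=\{q\in\Omega:j-w\in\Gamma,\ |b_\tau|\le H\}.$$
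Thus $p_\tau$ depends only on $p$ and lies in $\Omega$ when $p\in P_\tau$, and likewise for $q_\tau$.

Discard the labels with $P_\tau=\emptyset$. The remaining labels have $|t|=O(k^2)$ and use at most $M^g(k+1)^{d-g}$ cosets. Their number is therefore $O(M^gk^{2d+2-g})=O((\log k)^6k^{4\theta_n})$.

With $D=j-w-i$, expanding the definitions gives
$$k^2s(p,q)=s(p_\tau,q_\tau)+(\xi-\alpha)^TD-\tfrac12\|D\|^2.\tag{7}$$
Call $\tau$ *active* at $(p,q)$ if $(p,q)\in P_\tau\times Q_\tau$. For a fixed pair, an active label has $D\in\Lambda$ and is determined by $D$. If it has $D\ne0$, then $\|D\|\ge M$, and (6) and (7) give
$$k^2|s(p,q)|\ge\tfrac14\|D\|^2>G.\tag{8}$$
Define $W$ by
$$s(p,q)^2+\epsilon=k^{-4}\sum_{\tau\text{ active}}\big(s(p_\tau,q_\tau)^2+k^4\epsilon\big)+W(p,q).\tag{9}$$
Each label contributes a function of nonnegative rank at most $\rho(k^4\epsilon)$. It remains to show that $W\ge0$ and $\operatorname{rk}_+W\le k^c$.

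Suppose first that a label with $D=0$ is active. Then $k^2s(p,q)=s(p_\tau,q_\tau)\in[-G,G]$. By (8), no other label is active. Hence $W(p,q)=0$.

Suppose next that no label with $D=0$ is active. There is a label with $w=j-i$, $\Gamma=i+\Lambda$, and $p\in P_\tau$. It must have $|b_\tau|>H$, so (7) gives $k^2|s(p,q)|\ge H-1-d=1$.

Let $\nu$ be the number of active labels, and put $R=2k|s(p,q)|^{1/2}/M$. By (6), $R\le k$. By (8), every active label has $D=(Mz,0)$ with $z\in\mathbb Z^g$ and $1\le\|z\|\le R$. Dividing (7) by $M^2/2$ shows that $\|z\|^2+\vartheta^Tz$ lies in an interval of length $4G/M^2\le1$, where $\vartheta$ and the interval depend only on $(p,q)$. Lemma 2.1 now gives
$$\nu\le16c_0M^{-4}\log(2k)\,k^4s(p,q)^2\le\frac{k^4s(p,q)^2}{2(G^2+1)},$$
provided that $c_1$ is large enough. Since $k^4\epsilon\le1$, it follows from (9) that
$$W(p,q)\ge\tfrac12s(p,q)^2\ge\tfrac12k^{-4}.\tag{10}$$

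We now factorize $W$. The vector $i$ and all memberships $p\in P_\tau$ are determined by the signs of $k^{O(1)}$ affine functions of $p$. Since the dimension is fixed, these signs partition $\Omega$ into $k^{O(1)}$ sets. The same holds for $q$. On a product of two such sets, either $W=0$, or $W$ satisfies (10) and agrees with a polynomial. This polynomial has degree at most two in each of $p$ and $q$, and its coefficients are bounded by $k^{O(1)}$.

Cut each set into $k^{O(1)}$ pieces of diameter at most $k^{-c_2}$. On a product of two pieces where (10) holds, expand $W$ about a point $(p_0,q_0)$ of that product. This writes $W-W(p_0,q_0)$ as a sum of $O(1)$ products $\alpha_l(p)\beta_l(q)$. For large $c_2$,
$$\sum_l\sup|\alpha_l|\sup|\beta_l|\le\tfrac12k^{-4}\le W(p_0,q_0).$$
By (4), $W$ has nonnegative rank $O(1)$ on this product. Summing over all products proves (5). The same subdivision, applied to $s^2+1$, shows that $\rho(1)<\infty$. $\square$

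**Proposition 2.1** *As $\epsilon\to0$,*
$$\rho(\epsilon)\le\epsilon^{-\theta_n}\exp\Big(O\big(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\big)\Big).\tag{11}$$

*Proof.* Let $A=c(\log k)^6k^{4\theta_n}$, with $c$ as in (5) and large enough that $A\ge2$. By induction on $j$,
$$\rho(k^{-4j})+k^c\le A^j(\rho(1)+k^c).$$
Take $j=\lceil\log(1/\epsilon)/(4\log k)\rceil$. Then
$$\rho(\epsilon)\le1+\rho(k^{-4j})\le k^{O(1)}\big(c(\log k)^6\big)^j\epsilon^{-\theta_n}.$$
Choosing $\log k$ of order $\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}$ gives (11). $\square$

### 2.2 The Inner and Outer Hierarchies

For $\epsilon>0$, define the invertible linear map $T_\epsilon(S):=S+\epsilon\operatorname{tr}(S)E$ on $\mathcal S$.

**Theorem 2.1** *Fix $n\ge4$. For each $0<\epsilon\le1$, there is a polyhedral cone $\mathcal K_\epsilon$ such that*
$$T_\epsilon(\mathcal C)\subseteq\mathcal K_\epsilon\subseteq\mathcal C.$$
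*As $\epsilon\to0$, its size obeys a bound of the form (11). In particular, the size is at most $\epsilon^{-\theta_n-o(1)}$.*

*Proof.* Let $0<\delta\le1$. We claim that, on $\{S\in\mathcal C:\operatorname{tr}S=1\}\times\Delta_n$,
$$\operatorname{rk}_+(z^TSz+c_3\delta)=O\big(\log^n(2/\delta)\,\rho(\delta)\big)\tag{12}$$
for some $c_3\ge1$. The proof consists of four reductions.

*Bounded entries.* We have $0\le S_{ii}\le1$ and $S_{ij}\ge-(S_{ii}+S_{jj})/2$. If $S_{ij}>(S_{ii}+S_{jj})/2$, lower $S_{ij}$ and $S_{ji}$ to that value. This standard truncation preserves copositivity, because the new form is affine in the direction $e_i-e_j$ and agrees with the old one where $z_iz_j=0$. Repeating it gives $S'\in\mathcal C$ with $|S'_{ij}|\le1$ and $S-S'\ge0$ entrywise. The function $z^T(S-S')z$ has nonnegative rank at most $n^2$.

*Positive coordinates.* Put $\tilde z=z+\delta e\in[\delta,2]^n$. The function $z^TS'z+3n^2\delta-\tilde z^TS'\tilde z$ is affine in $z$ and nonnegative on $\Delta_n$, so its nonnegative rank is at most $n$. It remains to treat $\tilde z^TS'\tilde z$.

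Let $\eta=1+1/(2n)$. Write $\tilde z=V\zeta$, where $\zeta\in[1,\eta)^n$ and $V$ is diagonal with entries of the form $\delta\eta^j\le2$, $j\in\mathbb N$. This partitions $\Delta_n$ into $O(\log^n(2/\delta))$ sets according to $V$. Fix one of them.

*Sums of squares.* Let $Z=E-(n-1)I_n$. Then $\zeta^TZ\zeta\ge0$ on $[1,\eta)^n$, because $\eta^2\le n/(n-1)$. Moreover, every vector $v$ with $v^TZv\ge0$ lies in $\pm\mathbb R^n_+$. Indeed, if $e^Tv\ge0$ and some $v_i<0$, then $e^Tv<\sqrt{n-1}\,\|v\|$.

The S-lemma (see [16]) states that if a quadratic form $A$ is nonnegative wherever a form $Z$ is nonnegative, and $Z$ is positive somewhere, then $A-\lambda Z\succeq0$ for some $\lambda\ge0$. Since $e^TZe=n$, we obtain
$$VS'V=\lambda Z+\sum_{t=1}^nf^t(f^t)^T,\qquad\lambda\ge0.$$
Evaluating at $e$ gives $\lambda\le4n$. Taking traces then gives $\|f^t\|=O(1)$. The term $\lambda\zeta^TZ\zeta$ has nonnegative rank at most one.

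*A single square.* Consider $(f^T\zeta)^2$ for $\|f\|=O(1)$ and $\zeta\in[1,2]^n$. Divide the nonzero vectors $f$ into $n$ classes according to an index $j$ that maximizes $|f_j|$, and fix $l\ne j$. For $i\notin\{j,l\}$, put
$$x_i=\frac{\zeta_i}{2\zeta_l},\qquad a_i=\frac{1+f_i/f_j}2,\qquad y=\frac{\zeta_j}{4\zeta_l}-\frac12\sum_{i\ne j,l}x_i,\qquad b=\frac{f_l}{4f_j}.$$
Then $p=(x,y)$ and $q=(a,b)$ lie in $\Omega$, and $f^T\zeta=4f_j\zeta_l\,s(p,q)$. Hence
$$(f^T\zeta)^2+c\delta=16f_j^2\zeta_l^2(s^2+\delta)+\delta(c-16f_j^2\zeta_l^2).$$
For large $c$, (4) shows that this function has nonnegative rank at most $\rho(\delta)+2$ on each class. For $f=0$, it is constant. This proves (12).

Now take $\delta=\epsilon/c_3$, and let $v_1,\dots,v_N\ge0$ be the functions of $z$ in the factorization (12). Define
$$\mathcal K_\epsilon:=\Big\{S:\text{ there is }u\in\mathbb R^N_+\text{ with }z^TSz=\sum_{i=1}^Nu_iv_i(z)\text{ for all }z\in\Delta_n\Big\}.$$
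The equations define a linear subspace of $\mathcal S\times\mathbb R^N$. Thus $\mathcal K_\epsilon$ is polyhedral of size at most $N$, and it is contained in $\mathcal C$. It contains $T_\epsilon(S)$ for every $S\in\mathcal C$ of trace one. By scaling and closedness, it contains $T_\epsilon(\mathcal C)$. Proposition 2.1 and (12) give the bound on $N$. $\square$

For $r=0,1,\dots$, let $\epsilon_r=1/(n(r+1))$, and let $j_r$ be the least integer with $2^{-j_r}\le\epsilon_r$. Define
$$\mathcal P^r:=\sum_{j=1}^{j_r}\mathcal K_{2^{-j}},\qquad\mathcal R^r:=\bigcap_{j=1}^{j_r}T_{2^{-j}}^{-1}(\mathcal K_{2^{-j}}).$$

**Theorem 2.2** *For fixed $n\ge4$, the cones $\mathcal P^r$ and $\mathcal R^r$ have size at most $r^{\theta_n+o(1)}$ as $r\to\infty$. They satisfy*
$$\mathcal P^0\subseteq\mathcal P^1\subseteq\dots\subseteq\mathcal C\subseteq\dots\subseteq\mathcal R^1\subseteq\mathcal R^0$$
*and*
$$E\in\mathcal P^r,\qquad T_{\epsilon_r}(\mathcal R^r)\subseteq\mathcal P^r.\tag{13}$$
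*Moreover, $\bigcap_r\mathcal R^r=\mathcal C$ and $\operatorname{int}\mathcal C\subseteq\bigcup_r\mathcal P^r$.*

*Proof.* The size bound and the chain of inclusions follow from Theorem 2.1. Since $T_\epsilon(E)=(1+n\epsilon)E$, we have $E\in\mathcal P^r$.

Let $S\in\mathcal R^r$ and $\epsilon=2^{-j_r}$. Then $T_\epsilon(S)\in\mathcal P^r\subseteq\mathcal C$, so $(1+n\epsilon)\operatorname{tr}S\ge0$. Adding $(\epsilon_r-\epsilon)\operatorname{tr}(S)E$ to $T_\epsilon(S)$ proves (13). The last two assertions follow from (13), because $T_{\epsilon_r}$ and its inverse converge to the identity. $\square$

## 3 Lower and Upper Bounds for Copositive Programs

Let $\underline\mu_r$ and $\overline\mu_r$ be the optimal values of (CoD) with $\mathcal C$ replaced by $\mathcal P^r$ and $\mathcal R^r$, respectively. Both problems are linear programs.

Yıldırım [20, Theorem 3.1] proves that his bounds converge when (CoP) and (CoD) are strictly feasible. Under the same hypothesis, (13) gives an explicit rate for ours. Strictly feasible points always admit numbers $\sigma,\tau>0$ as in the following statement.

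**Theorem 3.1** *Let $n\ge4$. Let $\hat X$ and $(\hat y,\hat S)$ be feasible for (CoP) and (CoD), with $\hat X-\tau I_n\in\mathcal C^*$ and $\hat S-\sigma E\in\mathcal C$ for some $\sigma,\tau>0$. Put $\gamma=\langle\hat X,\hat S\rangle$, and let $\mu^*$ be the common optimal value. If $n(r+1)\ge2\gamma/(\sigma\tau)$, then $\underline\mu_r\le\mu^*\le\overline\mu_r$ and*
$$\overline\mu_r-\underline\mu_r\le\frac{\gamma^2}{n\sigma\tau\,(r+1)}.$$

*Proof.* Both problems are strictly feasible, so their optimal values coincide and are attained. Theorem 2.2 gives $\underline\mu_r\le\mu^*\le\overline\mu_r$.

Write $\epsilon=\epsilon_r$. Since $\tau\operatorname{tr}\hat S\le\gamma$ and $\sigma\langle E,\hat X\rangle\le\gamma$, we have
$$\epsilon\operatorname{tr}\hat S\le\sigma/2,\qquad\epsilon\langle E,\hat X\rangle\le\tau/2.$$
Applying (13) to $\hat S-\sigma E$ and adding a nonnegative multiple of $E$ gives $\hat S-\frac\sigma2E\in\mathcal P^r$.

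Let $(y,S)$ be any feasible point of the outer problem with $b^Ty\ge\mu^*$. Then $T_\epsilon(S)\in\mathcal C$ and $\operatorname{tr}S\ge0$. Hence
$$0\le\langle\hat X-\tau I_n,T_\epsilon(S)\rangle\le\langle\hat X,S\rangle-\tfrac\tau2\operatorname{tr}S\le\langle C,\hat X\rangle-\mu^*-\tfrac\tau2\operatorname{tr}S.$$
With $\lambda=2\epsilon\operatorname{tr}(S)/\sigma$, we have
$$S+\lambda\hat S=T_\epsilon(S)+\lambda\big(\hat S-\tfrac\sigma2E\big)\in\mathcal P^r.$$
Thus $(y+\lambda\hat y)/(1+\lambda)$ is feasible for the inner problem, and
$$b^Ty-\underline\mu_r\le\lambda(\mu^*-b^T\hat y)\le\frac{4\epsilon}{\sigma\tau}\big(\langle C,\hat X\rangle-\mu^*\big)\big(\mu^*-b^T\hat y\big).$$
The last two factors are nonnegative and sum to $\gamma$, so their product is at most $\gamma^2/4$. Taking the supremum over $y$ completes the proof. $\square$

## 4 Standard Quadratic Optimization

For problem (1), the two bounds are
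$$\underline\mu_r=\max\{y:Q-yE\in\mathcal P^r\},\qquad\overline\mu_r=\max\{y:Q-yE\in\mathcal R^r\}.$$
They satisfy (2) at every level, even with the average diagonal entry of $Q$ in place of the largest one.

**Theorem 4.1** *Fix $n\ge4$. For every $Q\in\mathcal S$ and every $r\ge0$, we have $\underline\mu_r\le\mu^*\le\overline\mu_r$ and*
$$\overline\mu_r-\underline\mu_r\le\frac1{r+1}\Big(\frac{\operatorname{tr}Q}n-\mu^*\Big)\le\frac1{r+1}\Big(\max_iQ_{ii}-\mu^*\Big).\tag{14}$$
*Each bound is the value of a linear program with at most $r^{\theta_n+o(1)}$ variables and constraints as $r\to\infty$.*

*Proof.* The ordering and the size bound follow from Theorem 2.2. The value $\mu^*$ is feasible for the outer problem. If $y\ge\mu^*$ is feasible for it, then (13) shows that $y-\epsilon_r(\operatorname{tr}Q-ny)$ is feasible for the inner problem. Hence
$$y-\underline\mu_r\le\epsilon_r(\operatorname{tr}Q-n\mu^*),$$
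which gives (14). $\square$

### 4.1 Comparison with Earlier Bounds

Theorem 4.1 can also be read at equal size. For fixed $n\ge4$, with the $\binom{n+r+1}{r+2}$ inequalities used by the inner cone in (2), our hierarchies replace the factor $1/(r+1)$ by
$$r^{-(n-1)/\theta_n+o(1)}.$$
This is $r^{-3+o(1)}$ for $n=4$ and $r^{-7/2+o(1)}$ for $n=8$. The order exceeds two for every $n\ge4$.

De Klerk, Laurent, and Sun [7] and de Klerk, Laurent, Sun, and Vera [8] show that the grid upper bound has error $O(r^{-2})$, with a constant depending on the instance. The inner approximation of Bundfuss and Dür [4] has the same order on a uniform triangulation. This follows from the identity
$$2u^TQv=u^TQu+v^TQv-(u-v)^TQ(u-v),$$
applied to adjacent vertices $u,v$. Both estimates correspond to size $\epsilon^{-(n-1)/2}$.

One may also cover the simplex by segments, in the spirit of the second-order cone approximations in [11], and apply [1] on each segment. This suggests the exponent $(n-2)/2$, which is still larger than $\theta_n$ for all $n\ge5$.

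For moment problems over the simplex, Kirschner and de Klerk [13] prove an $O(1/r)$ rate for linear programming lower bounds of Pólya type. Theorem 3.1 assumes strict feasibility, but it gives a two-sided bound with smaller programs for fixed $n$ and large $r$.

Table 1 collects the exponents of $1/\epsilon$ in the size.

| $n$ | 4 | 5 | 6 | 7 | $n\ge8$ |
|---|---|---|---|---|---|
| Inner cones in (2) | 3 | 4 | 5 | 6 | $n-1$ |
| Second-order estimates | 3/2 | 2 | 5/2 | 3 | $(n-1)/2$ |
| Theorem 4.1 | 1 | 5/4 | 3/2 | 7/4 | $(n-4)/2$ |
| Lower bound (Theorem 5.1) | 1/2 | 3/4 | 1 | 3/2 | $(n-4)/2$ |

Table 1: Size exponents for a relative gap $\epsilon$ and fixed $n$

## 5 A Lower Bound on the Size

In this section, we bound the size of any polyhedral cone that approximates all instances of (1). The average of $s^2+\epsilon$ over $\{|s|\le h\}$ grows quadratically in $h$ once $h\ge\sqrt\epsilon$. We show that a single product $u(p)v(q)$ can supply only a small part of this growth.

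Fix $h>0$. Let $U=[-7h,7h]$, and let $\Pi$ be the space of univariate polynomials of degree less than $d$. For a constant $\kappa>0$ chosen below, call a function $f\ge0$ *spread* if $f\ge\kappa h^{-1}\int_Uf$ on $U$ outside a set of measure at most $h/2$.

**Lemma 5.1** *There is $\kappa>0$, depending only on $n$, such that every nonnegative $f\in L^2(U)$ that is not spread satisfies*
$$\Big(\int_Uf\Big)^2\le c\,h\operatorname{dist}_{L^2(U)}(f,\Pi)^2.$$

*Proof.* By scaling, assume that $h=1$ and $\int_Uf=1$. At points of $U$ whose distance from all complex roots of a nonzero $P\in\Pi$ is at least $1/(8d)$, each linear factor of $P$ is comparable in modulus to its maximum on $U$. Hence there is $\kappa\in(0,1)$ such that $\|P\|_{L^1(U)}\ge1/2$ implies $|P|\ge2\kappa$ outside a set of measure $1/4$.

Suppose that $\|f-P\|_{L^1(U)}\le\kappa/4$ for some $P\in\Pi$. Then $\|P\|_{L^1(U)}\ge1/2$, and $|f-P|\le\kappa$ outside a set of measure $1/4$. Since $f\ge0$, it would follow that $f$ is spread. Thus $\|f-P\|_{L^1(U)}>\kappa/4$ for all $P\in\Pi$, and Cauchy–Schwarz gives the claim. $\square$

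**Lemma 5.2** *Let $u,v\ge0$ be bounded Borel functions vanishing outside $\Omega$, and put*
$$\Phi(h)=\iint_{|s(p,q)|\le h}u(p)v(q)\,dp\,dq.$$
*If $L\ge1$ is an integer, $t=2d\,2^{-L}$, and $h\ge t$, then*
$$\Phi(h)\le cL\Big(\frac ht\,\Phi(t)+h^{d+1}t^{-d/2}\|u\|_2\|v\|_2\Big).\tag{15}$$

*Proof.* We write $u(X)=\int_Xu$ and $v(Z)=\int_Zv$. Ignoring a null set, we consider only $x,a\in[0,1)^d$.

*Cells.* Let $0\le l\le L$. Choose half-open dyadic cubes $I,J\subseteq[0,1)^d$ with sides $2^{-l}$ and $2^{l-L}$ and lower corners $x_I$ and $a_J$. For $j\in\mathbb Z$, the corresponding *cell of level $l$* is $X\times Z$, where
$$X=\{p:x\in I,\ 0\le y+x^Ta_J-jh<h\},$$
$$Z=\{q:a\in J,\ |b+x_I^T(a-a_J)+jh|\le3h\}.$$
These subsets of $\mathbb R^{d+1}$ have volumes $h|I|$ and $6h|J|$. We have
$$s=(y+x^Ta_J-jh)+(b+x_I^T(a-a_J)+jh)+(x-x_I)^T(a-a_J),\tag{16}$$
and the last term is at most $t/2$ in absolute value for $x\in I$ and $a\in J$. Thus $|s|\le5h$ on each cell. Also, every pair with $|s|\le h$ lies in exactly one cell of each level.

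Define
$$f_{I,q}(\sigma)=\int_Iu(x,\sigma-b-x^Ta)\,dx,\qquad f^*_{J,p}(\sigma)=\int_Jv(a,\sigma-y-x^Ta)\,da.$$
The first is the density of $s(\cdot,q)$ under the measure $u\,dp$ restricted to $x\in I$, and the second is the analogous density for $v$. For $(p,q)\in X\times Z$, we therefore have
$$u(X)\le\int_Uf_{I,q},\qquad v(Z)\le\int_Uf^*_{J,p}.\tag{17}$$
Call a cell *$u$-rough* if $l=L$ or if no $f_{I,q}$ with $q\in Z$ is spread. Call it *$v$-rough* if $l=0$ or if no $f^*_{J,p}$ with $p\in X$ is spread. Call it *good* if it is neither.

*Good cells.* In a good cell, choose $p^*\in X$ and $q^*\in Z$ such that $f=f_{I,q^*}$ and $f^*=f^*_{J,p^*}$ are spread. Put $s^*=s(p^*,q^*)$. Let $Y$ be the set of pairs with $x\in I$, $a\in J$, and
$$|s(p,q^*)|\le h,\qquad|s(p,q^*)+s(p^*,q)-s^*|\le t/2.$$
The identity
$$s(p,q)=s(p,q^*)+s(p^*,q)-s^*+(x-x^*)^T(a-a^*)$$
shows that $|s|\le t$ on $Y$. Moreover,
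$$\iint_Yuv=\int_{-t/2}^{t/2}\int_{-h}^hf(\sigma)f^*(s^*-\sigma+\omega)\,d\sigma\,d\omega\ge\kappa^2\frac th\,u(X)v(Z).$$
Here all arguments lie in $U$. For each $\omega$, both lower bounds in the definition of a spread function hold on a set of $\sigma$ of measure at least $h$, and we then used (17).

By (16), $|y+x^Ta_J-jh|\le5h$ on $Y$. Thus a pair lies in at most eleven sets $Y$ of a given level, and
$$\sum_{\text{good cells of level }l}u(X)v(Z)\le c\,\frac ht\,\Phi(t).\tag{18}$$

*Rough cells.* Let $u_I$ be $u$ restricted to $x\in I$, and put $\operatorname{osc}_I(q)=\operatorname{dist}_{L^2(U)}(f_{I,q},\Pi)$. We first prove the following form of the classical smoothing estimate for the Radon transform:
$$\int_{\mathbb R^{d+1}}\operatorname{osc}_I(q)^2\,dq\le c\,h^{d+1}\|u_I\|_2^2.\tag{19}$$
We have $f_{I,(a,b)}(\sigma)=\varphi_a(\sigma-b)$, where $\varphi_a=f_{I,(a,0)}$ has Fourier transform $\hat\varphi_a(\tau)=\hat u_I(\tau a,\tau)$. Split $\varphi_a=\varphi_{\rm lo}+\varphi_{\rm hi}$ at the frequency $|\tau|=1/h$. Approximating $\varphi_{\rm lo}$ by a Taylor polynomial gives
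$$\operatorname{osc}_I(a,b)^2\le c\int_{U-b}\big(h^{2d}|\varphi_{\rm lo}^{(d)}|^2+|\varphi_{\rm hi}|^2\big).$$
By Plancherel's theorem,
$$\int\operatorname{osc}_I(a,b)^2\,db\le ch\int\min\{1,|h\tau|^{2d}\}|\hat\varphi_a(\tau)|^2d\tau\le ch^{d+1}\int|\tau|^d|\hat u_I(\tau a,\tau)|^2d\tau.$$
Integrating over $a\in\mathbb R^d$ and substituting $a'=\tau a$ proves (19).

Consider a $u$-rough cell with $l<L$. Lemma 5.1 and (17) give $u(X)^2\le ch\operatorname{osc}_I(q)^2$ for every $q\in Z$. Average over $Z$, and sum over these cells. For fixed $I$, each $q$ lies in at most seven sets $Z$. Hence (19), and the same argument for $v$, give at each level
$$\sum_{u\text{-rough}}u(X)^2\le\frac{ch^{d+1}}{|J|}\|u\|_2^2,\qquad\sum_{v\text{-rough}}v(Z)^2\le\frac{ch^{d+1}}{|I|}\|v\|_2^2.\tag{20}$$
The two boundary cases follow directly from Cauchy–Schwarz. For $l=L$, we have $|J|=1$ and $|X|\le h^{d+1}$. For $l=0$, we have $|I|=1$ and $|Z|\le6h^{d+1}$.

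*Consecutive levels.* Suppose that a pair with $|s|\le h$ lies in no good cell. Let $l\le L-1$ be the largest level at which its cell $X\times Z$ is $v$-rough. Its cell $X'\times Z'$ of level $l+1$ is then $u$-rough. The integral of $uv$ over the intersection of these two cells is at most $u(X')v(Z)$.

Intersecting cells of these levels satisfy $I'\subseteq I$, $J\subseteq J'$, and
$$|(j'-j)h-x_{I'}^T(a_{J'}-a_J)|\le2h.$$
Each cell therefore meets only $O(1)$ cells of the other level. By Cauchy–Schwarz and (20), the total contribution for a given $l$ is at most
$$c\,h^{d+1}(|I||J'|)^{-1/2}\|u\|_2\|v\|_2.$$
Since $|I||J'|=(t/d)^d$, summing this bound and (18) over all levels proves (15). $\square$

**Proposition 5.1** *If $\epsilon>0$ is sufficiently small and $s^2+\epsilon=\sum_{i=1}^Nu_i(p)v_i(q)$ on $\Omega\times\Omega$ with nonnegative Borel functions $u_i,v_i$, then*
$$N\ge c\,\epsilon^{-\theta_n'}\log^{-2n}(1/\epsilon).$$

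*Proof.* We may assume that $N\le\epsilon^{-n}$ and that no term vanishes identically. All factors are then bounded. Normalize $\sup u_i=1$, so that $v_i\le G^2+1$.

Choose $L$ such that $t=2d\,2^{-L}\in[\sqrt\epsilon,2\sqrt\epsilon)$, and put $h=Lt$. For small $\epsilon$, we have $h\le1$. The integral of $s^2+\epsilon$ over the part of $\Omega\times\Omega$ where $|s|\le h$ is at least $ch^3$. Its integral over the part where $|s|\le t$ is $O(t^3)$.

Let $K=O(L)$ be the least integer with $2^{-K}\le\epsilon^{n+2}$. For $0\le j<K$, define
$$u_{ij}=u_i\mathbf 1_{\{2^{-j-1}<u_i\le2^{-j}\}},\qquad v_{ij}=v_i\mathbf 1_{\{v_i\le2^{j+2}h^2\}}.$$
Then $\sum_{i,j}u_{ij}v_{ij}\le s^2+\epsilon$ and $\sup u_{ij}\,\sup v_{ij}\le4h^2$. If $|s|\le h$, then $u_i(p)v_i(q)\le2h^2$, so $u_{ij}(p)v_{ij}(q)=u_{ij}(p)v_i(q)$. The terms with $u_i(p)\le2^{-K}$ sum to $O(\epsilon^2)$. Hence
$$\sum_{i,j}u_{ij}v_{ij}\ge s^2+\epsilon-O(\epsilon^2)\qquad\text{where }|s|\le h.$$

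Apply Lemma 5.2 to each pair $(u_{ij},v_{ij})$ and sum. With $\Sigma=\sum_{i,j}\|u_{ij}\|_2\|v_{ij}\|_2$, we obtain
$$c'h^3\le Lht^2+Lh^{d+1}t^{-d/2}\Sigma.$$
The first term on the right equals $h^3/L$ and can be absorbed when $\epsilon$ is small. Therefore
$$\Sigma\ge c\,h^2t^{-d/2}L^{-d-1}.\tag{21}$$

The bound on the suprema gives $\Sigma=O(NLh^2)$, so $N\ge c\,t^{-d/2}L^{-d-2}$. It also gives
$$\Sigma\le2h\sum_{i,j}\big(\|u_{ij}\|_1\|v_{ij}\|_1\big)^{1/2}\le2h\sqrt{NK}\Big(\iint_{\Omega\times\Omega}(s^2+\epsilon)\Big)^{1/2}.$$
Together with (21), this yields $N\ge c\,t^{2-d}L^{-2d-1}$. Since $d=n-2$ and $t<2\sqrt\epsilon$, the two bounds on $N$ prove the claim. $\square$

Write $\mu^*(Q)$ and $\mu^{\max}(Q)$ for the minimum and maximum of $z^TQz$ on $\Delta_n$. The accuracy assumed in the next theorem is weaker than that of (2) and (14), because $\mu^{\max}(Q)\ge\max_iQ_{ii}$.

**Theorem 5.1** *Fix $n\ge4$, and let $\epsilon>0$ be sufficiently small. Let $\mathcal K\subseteq\mathcal S$ be a polyhedral cone, and put $\mu_{\mathcal K}(Q)=\sup\{y:Q-yE\in\mathcal K\}$. If*
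$$|\mu_{\mathcal K}(Q)-\mu^*(Q)|\le\epsilon\big(\mu^{\max}(Q)-\mu^*(Q)\big)\qquad\text{for all }Q\in\mathcal S,\tag{22}$$
*then $\mathcal K$ has size at least $c\,\epsilon^{-\theta_n'}\log^{-2n}(1/\epsilon)$.*

*Proof.* Assume that $\epsilon\le1/2$, and define
$$\mathcal P=\{S+\lambda E:\ S\in\mathcal K,\ \lambda\ge0,\ \lambda\ge2\epsilon S_{ij}\text{ for all }i,j\}.$$
Its size exceeds that of $\mathcal K$ by at most $n^2+1$. For $S$ and $\lambda$ as in this definition, (22) gives
$$0\le\mu_{\mathcal K}(S)\le(1-\epsilon)\mu^*(S)+\lambda/2.$$
Hence $\mu^*(S)\ge-\lambda$, and so $\mathcal P\subseteq\mathcal C$.

Choose an affine bijection $\pi$ from $\mathbb R^{n-1}$ onto $\{z:e^Tz=1\}$ with $\pi(\Omega)\subseteq\Delta_n$. For each $q\in\Omega$, there is a vector $f_q$, affine in $q$, such that $f_q^T\pi(p)=s(p,q)$ for all $p$. The entries of $Q=f_qf_q^T$ are bounded in absolute value by a constant $B$ depending only on $n$.

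By (22), $\mu=\mu_{\mathcal K}(Q)$ is finite and at least $-B\epsilon$. Since $\mathcal K$ is closed, it contains $S=Q-\mu E$, whose entries are at most $2B$. Taking $\lambda=\mu+5B\epsilon\ge4B\epsilon$ shows that
$$S_q:=f_qf_q^T+5B\epsilon E\in\mathcal P.$$

Write $\mathcal P$ in the form (3), with $N$ equal to its size. By Farkas' lemma, for each $p\in\Omega$ there is $u(p)\in\mathbb R^N_+$ such that
$$\pi(p)^TS\pi(p)=u(p)^T\mathcal F(S,w)\qquad\text{whenever }\mathcal G(S,w)=0.$$
For each $q\in\Omega$, choose $w_q$ certifying that $S_q\in\mathcal P$, and put $v(q)=\mathcal F(S_q,w_q)\ge0$. If $u(p)$ and $w_q$ are chosen with least norm, then $u$ and $v$ are semialgebraic and hence Borel. We obtain
$$s(p,q)^2+5B\epsilon=u(p)^Tv(q),$$
and Proposition 5.1 completes the proof. $\square$

Since $\theta_n=\theta'_n$ for $n\ge8$, Theorems 4.1 and 5.1 have the following consequence.

**Corollary 5.1** *For fixed $n\ge8$, the least size of a polyhedral cone satisfying (22) is $\epsilon^{-(n-4)/2+o(1)}$ as $\epsilon\to0$. The inner hierarchy $\mathcal P^r$ and the outer hierarchy $\mathcal R^r$ both attain this exponent.*

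## 6 Concluding Remarks

For fixed $n\ge4$, we obtained the gap bound (2) with linear programs of size at most $r^{\theta_n+o(1)}$, and we proved that the exponent is optimal for $n\ge8$. The constants in the construction are large. The results concern asymptotic size, and we make no claim about practical running time.

Two questions remain open. For $4\le n\le7$, the optimal exponent lies between $\theta_n'$ and $n/4$, and we do not know its value. For $n\ge8$, the upper and lower bounds still differ by a subpolynomial factor. It would be interesting to know whether that factor can be reduced to a power of $\log(1/\epsilon)$.
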